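# When Can Many Unlabeled Networks Be Aligned If Any Two Barely Overlap?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kazemi, Yartseva and Grossglauser studied two unlabeled samples of a random graph $G(n,p)$, each keeping nodes with probability $t$ and edges with probability $s$. They showed that alignment is possible when the common part of the samples is dense enough. We consider $m$ samples in the opposite regime. We assume that $s$ is fixed, $p\le 1/2$, $npt\ge n^{\delta}$ and $npt^2\le n^{-\delta}$ for a fixed $\delta>0$, so that a node shared by two samples typically has no edge common to both.**

**We determine, with sharp constants, how many samples make joint alignment possible. If $p=n^{-o(1)}$, the fraction of nodes that can be aligned jumps from zero to one at $m=4\log n/(nt^3I)$, where $I$ is the mutual information between two observations of one node pair. If $p=o(1)$, perfect alignment has a sharp threshold at an explicit value of order $\log n/(npt^3)$. At both thresholds, all the samples together cover only a polynomially small fraction of the node pairs. The results are information-theoretic and concern $m$ within an arbitrary constant factor of the thresholds.**

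## I. Introduction

Network alignment asks which nodes of several unlabeled graphs represent the same entity. For two correlated Erdős–Rényi graphs on a common node set, the problem was formulated in [2], and its thresholds were sharpened in [3], [4]. Kazemi, Yartseva and Grossglauser [1] added node sampling, so that the node sets overlap only partially. They proved that perfect alignment is possible if $p\ll1$ and $nps^3t^2\gg\log n$, and observed that isolated nodes in the intersection graph are an obstruction. Later work treats partially correlated pairs [5], correlation detection between two sampled subgraphs [6], and the location of one subgraph in a known graph [7].

Additional networks can help. For a fixed number of graphs on a common node set, exact alignment is possible somewhat below the two-graph threshold [8], [9]. For Gaussian weights on a common node set, see [10], and see [11] for a growing number of graphs. For many samples with partial node overlap, the closest results are those of McGregor and Sengupta [12], [13]. They reconstruct $G(n,1/2)$ from $O(s^{-1}t^{-2}\log n)$ samples. Their method first aligns every pair of samples, and requires $t\gg\log n/\sqrt n$.

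We ask what happens when pairwise overlaps are far too small to serve as a starting point. Any evidence for an alignment is then spread over the whole collection.

**Contributions.** In the regime stated in the abstract, we prove the following.

(a) For $p=n^{-o(1)}$, alignment has an all-or-nothing transition in the number of networks, and we locate it exactly.

(b) For $p=o(1)$, we find the sharp threshold for perfect alignment. It is not always the point at which isolated nodes disappear. For $s=1$, even nodes that share no edge with any other network are identified correctly.

(c) Both thresholds are polynomially smaller than the number of samples needed to see a constant fraction of the underlying graph. Alignment thus becomes possible long before reconstruction does.

Section II states the model and the results. Section III introduces the tools common to both proofs, which occupy Sections IV and V. Section VI concludes. Routine estimates are proved in the appendices.

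## II. Model and Conditions for Alignment

### A. Random Multi-Network Model

We use the sampling mechanism of [1] with $m$ networks instead of two (see also [14]). Draw $G\sim G(n,p)$ on $[n]$. Independently for each $j\in[m]$, form $V_j$ by keeping each node with probability $t$, and form $G_j$ by keeping each edge of $G[V_j]$ with probability $s$. The observation $Y$ consists of $G_1,\dots,G_m$, each with its nodes listed in uniformly random order and without labels. The parameters are known.

### B. Network Alignment

We call the nodes of the observed networks *copies*, and write $\mathcal X$ for the set of all copies.

*Definition 1:* A *labeling* is a map $\mathcal X\to[n]$ that is injective on each network. Its *classes* are the sets of copies with a common label. The true labeling is $\sigma$. For any map $\tau:\mathcal X\to[n]$, let
$$\operatorname{ov}(\sigma,\tau)=\max_{\pi\in S_n}\frac{|\{x:\tau(x)=\pi(\sigma(x))\}|}{|\mathcal X|}.$$
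An estimator $\hat\sigma$ achieves *perfect alignment* if $\operatorname{ov}(\sigma,\hat\sigma)=1$.

### C. Sharp Thresholds

Logarithms are natural, and w.h.p. means with probability tending to one. Throughout, $s\in(0,1]$ and $\delta>0$ are fixed, and
$$p\le 1/2,\qquad npt\ge n^{\delta},\qquad npt^2\le n^{-\delta}.\tag{1}$$

One observation of a node pair has law $Q=\mathrm{Be}(ps)$. Two observations of the same pair have the joint law
$$P_{11}=ps^2,\qquad P_{10}=P_{01}=ps(1-s),\qquad P_{00}=1-2ps+ps^2.$$
Put $\Lambda(y,z)=P_{yz}/(Q_yQ_z)$, $I=\sum P_{yz}\log\Lambda(y,z)$ and $L=\log(1/p)$. Then $I=\Theta(pL)$, and $I\sim ps^2L$ as $p\to0$.

*Theorem 2:* Assume (1) and $p=n^{-o(1)}$. Fix $c>0$ and let
$$m\sim c\,\frac{4\log n}{nt^3I}.$$
If $c>1$, some estimator has $\operatorname{ov}(\sigma,\hat\sigma)\to1$ in probability. If $c<1$, every estimator has $\operatorname{ov}(\sigma,\hat\sigma)\to0$ in probability.

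For the second theorem, define
$$g(\rho)=\frac{2(1+\rho)}{s}\Big(1-(1-s)^{\frac1{1+\rho}}\Big)-1,\qquad 
\lambda_*=\min_{0\le\rho\le1}\frac{\log\frac1{pt^2}+\rho\log n}{g(\rho)}.$$

*Theorem 3:* Assume (1) and $p=o(1)$. Fix $c>0$ and let
$$m\sim c\,\frac{\lambda_*}{nps^2t^3}.$$
If $c>1$, some estimator achieves perfect alignment w.h.p. If $c<1$, every estimator fails to do so w.h.p.

A few remarks put these statements in context. Under (1), the intersection of two given networks has expected degree at most $n^{-\delta}$, whereas [1] needs it to be $\omega(\log n)$. As an example, take $p=1/2$, $s=1$ and networks of about $n^{1/4}$ nodes. Two such networks are usually disjoint. The threshold of Theorem 2 is $4n^{5/4}\log_2n$ networks, while seeing a constant fraction of $G$ takes order $n^{3/2}$.

The choice $\rho=0$ in $\lambda_*$ corresponds to every copy sharing an edge with another network. It is optimal for $s\le2/5$, because $g$ is concave, $g(0)=1$, $g'(0)\le1/2$ and $pt^2\ge n^{-2}$. For $s=1$, however, $\lambda_*=\frac13\log\frac{n}{pt^2}$. Slightly above this threshold, the expected number of copies with no shared edge still exceeds $n^{1/3}$. They are identified by elimination, since every wrong label creates a conflict.

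Three known ideas enter the proofs. We compare the truth with a posterior sample, a standard Bayesian device (see [10] for the Bayesian approach to multi-graph alignment). We treat well-supported nodes first, as in $k$-core alignment [15]. The parameter $\rho$ comes from Gallager's random-coding bound [16]. The main new steps are Lemmas 6 and 9.

## III. Collisions and Typical Labelings

Write
$$k=nt,\quad \mu=mt,\quad \kappa=mt^2,\quad N=nmt,\quad D=nmt^3,\quad \lambda=Dps^2.$$
Under either theorem, $\lambda\to\infty$, $\lambda=O(\log n)$ and $D=\Omega(\log n)$. Hence, for large $n$,
$$\mu\ge n^\delta,\qquad \kappa\le n^{-\delta/2},\qquad t\le n^{-2\delta},\qquad m\le n^2,\qquad n\le N\le n^2.$$
Implied constants depend only on $s,\delta,c$.

A *slot* is an unordered pair of copies in one network. A labeling places each slot on a pair of labels. Given $\sigma$, the observations on different label pairs are independent.

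A *collision* of a labeling consists of two slots $\{x,x'\}$ and $\{y,y'\}$ placed on the same label pair. If $x$ and $y$ have the same label, the collision *joins* $x$ to $y$ and $x'$ to $y'$. The copies $x,y'$ are *opposite*, as are $x',y$. A collision is *simple* if its label pair carries no third slot. It is a *match* if both slots are edges, a *mismatch* if exactly one is, and *active* in either case.

For a copy $x$ and any label $v$, a *contact* of $(x,v)$ consists of a slot $\{x,x'\}$ and a slot $\{y,y'\}$ of another network, where $y$ has label $v$ and $y'$ has the label of $x'$. Its *witnesses* are $x',y,y'$. The contacts of $x$ with its own label are the collisions containing $x$. We use the words match, mismatch and active for contacts as well.

*Lemma 4:* W.h.p., the following hold for $\sigma$.

(a) Every network has $(1+o(1))k$ copies, every copy has degree $(1+o(1))kps$, and every class has $(1+o(1))\mu$ copies. Every label pair carries $O(1)$ slots.

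(b) Every $(x,v)$ has $O(D)$ contacts. If $d(x)$ counts the collisions containing $x$, then $\sum_x|d(x)-D|=o(ND)$. If $p=o(1)$, every $(x,v)$ has $(1+o(1))D$ contacts, of which $o(D)$ share their slot at $x$ with another contact.

(c) There are $(1+o(1))ND/4$ simple collisions. For every class $C$ and every $S\subseteq C$, the number of simple collisions joining $S$ to $C\setminus S$ is $D|S||C\setminus S|/\mu+o(D\mu)$. The same holds for simple matches, with $\lambda$ in place of $D$.

(d) If $S$ consists of at most $2\mu$ copies from distinct networks, then $O(|S|)$ collisions have two opposite copies in $S$.

(e) Suppose $p=n^{-o(1)}$. Any two networks share $O(1)$ labels, and $o(N)$ slots belong to non-simple collisions. For every $j$ and $v\ne v'$, only $O(1)$ labels $w$ of network $j$ are such that both $vw$ and $v'w$ carry slots of other networks.

The proof is in Appendix II. A labeling is *regular* if it satisfies the parts of Lemma 4 that do not involve edges.

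Let $\tau$ be a sample from the posterior law of $\sigma$ given $Y$. This is our estimator in both theorems. The pair $(\tau,Y)$ has the same law as $(\sigma,Y)$, and $\sigma,\tau$ are exchangeable. So every high-probability property of $\sigma$ also holds for $\tau$. We call a labeling *typical* if, together with $Y$, it has the properties listed in Lemma 4 and in Lemma 5 or 8, as appropriate.

One degenerate case occurs in both proofs. Suppose a $\tau$-collision joins $x$ to $y$, where $\sigma(x)\ne\sigma(y)$, and is nevertheless a $\sigma$-collision. We call it *twisted*. Then $x$ and $y$ are opposite under $\sigma$ and lie in one $\tau$-class. By Lemma 4(d), two regular labelings have $O(N)$ twisted collisions.

## IV. Proof of Theorem 2

Each copy lies in about $D$ collisions, and each collision involves four copies. A copy therefore accounts for $DI/4\sim c\log n$ units of evidence, while its label costs $\log n$. The difficulty is that a wrong labeling may reuse correlations created by the true one. We show that wherever it does so, its labels have a very short description. The loss of entropy then balances the gain in likelihood.

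We condition on network sizes satisfying Lemma 4(a). Then $\sigma$ is uniform on a set of $\Omega=n^{|\mathcal X|-o(N)}$ labelings. Let $\mathcal L_\tau(Y)$ be the likelihood ratio of $Y$ given $\tau$, relative to independent slots of law $Q$. Let $\bar{\mathcal L}$ be its average over all labelings.

The ratio $\mathcal L_\tau$ is a product over label pairs. The factor is $1$ for a single slot, $\Lambda$ for a simple collision, and at most $p^{-h}$ for $h$ slots. The *score* of a family of simple collisions is the sum of $\log\Lambda$ over it.

### A. Scores

*Lemma 5:* W.h.p., the following hold for $\sigma$.

(i) For every $T\subseteq\mathcal X$, the simple collisions with all four copies in $T$ have score at most $c|T|\log n+o(N\log n)$.

(ii) For every $S\subseteq\mathcal X$, the simple collisions that join $S$ to its complement have score at least
$$\frac{2c\log n}{\mu}\sum_{\text{classes }C}|C\cap S||C\setminus S|-o(N\log n).$$

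(iii) $\log\bar{\mathcal L}\ge (c-1)_+N\log n-o(N\log n)$.

*Proof:* Given $\sigma$, the scores of the simple collisions are independent. They have mean $I$, variance $O(pL^2)$ and, almost surely, absolute value $O(L)$. By Bernstein's inequality, the score of a fixed family deviates from its mean by $\varepsilon NDI$ with probability $e^{-\Omega(\varepsilon^2N\lambda)}$. Since $\lambda\to\infty$, a union bound covers all $2^{O(N)}$ families in (i) and (ii).

The family in (i) has at most $\frac14\sum_{x\in T}d(x)\le|T|D/4+o(ND)$ members. The size of the family in (ii) is bounded below by Lemma 4(c), since a collision is counted in at most two classes.

For (iii), recall that under the true law a likelihood ratio is below $1/n$ with probability at most $1/n$. Applied to $\bar{\mathcal L}$, this settles $c\le1$. Applied to the non-simple factors of $\mathcal L_\sigma$, and combined with the concentration above, it gives $\log\mathcal L_\sigma\ge(c-o(1))N\log n$. Finally, $\bar{\mathcal L}\ge\mathcal L_\sigma/\Omega$. ∎

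### B. Counting Labelings

Choose $R\to\infty$ with $RL=o(\log n)$. A simple $\tau$-collision is *reused* if each of its two slots belongs to some $\sigma$-collision. Otherwise it is *fresh*.

Let $T_0$ be the set of copies that lie in at least $R$ reused collisions. Let $T_1$ be the set on which $\tau=\pi\circ\sigma$, for an optimal $\pi$ in Definition 1. Put $T=T_0\cup T_1$.

*Lemma 6:* For regular $\sigma$, at most $n^{|\mathcal X|-h+o(N)}$ regular labelings $\tau$ have $|T|=h$, uniformly in $h$.

*Proof:* Let the integer constant $r$ exceed the $O(1)$ bounds in Lemma 4(e). Consider the reused collisions containing some $x\in T_0$. Any other copy is a witness of at most $r$ of them. So $\Omega(R)$ of them have pairwise disjoint triples of witnesses.

Mark each copy independently with probability $R^{-1/4}$. With probability $1-o(1)$, at least $r$ of these triples are fully marked. Mark also those $x\in T_0$ for which this fails. We obtain a set $M$ of $o(N)$ copies such that every $x\in T_0\setminus M$ has $r$ reused collisions with disjoint witness triples inside $M$.

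Given $\sigma$, describe $\tau$ by the following data.

1. The sets $T_0,T_1,M$ and the permutation $\pi$. There are $2^{O(N)}n!=n^{o(N)}$ choices.
2. The labels on $M\cup(\mathcal X\setminus T)$. There are $n^{|\mathcal X|-h+o(N)}$ choices.
3. For each $x\in T_0\setminus M$, the slots $\{x,x_1\},\dots,\{x,x_r\}$ of its $r$ collisions. These slots belong to $\sigma$-collisions, so there are $O(D)^r=n^{o(1)}$ choices per copy.

These data determine $\tau(x)$ for $x\in T_0\setminus M$. Indeed, for $v=\tau(x)$, each pair $\{v,\tau(x_i)\}$ carries a slot of another network with both ends in $M$. By Lemma 4(e) for $\tau$, no second label has this property. ∎

### C. Comparing the Truth with a Posterior Sample

*Lemma 7:* If $c<1$, then $|T|=o(N)$ w.h.p. If $c>1$, then $|T|=|\mathcal X|-o(N)$ w.h.p.

*Proof:* At most $R|\mathcal X|$ reused collisions are not contained in $T$. Together with the non-simple collisions, they contribute a factor of at most $p^{-O(RN)}=n^{o(N)}$ to $\mathcal L_\tau$. For typical $\tau$, Lemma 5(i) thus gives
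$$\mathcal L_\tau\le n^{c|T|+o(N)}\,F_{\sigma,\tau},$$
where $F_{\sigma,\tau}$ is the product of $\Lambda$ over the fresh collisions not contained in $T$.

Fix the two labelings and draw $Y$ given $\sigma$. Each fresh collision has a slot that has law $Q$ and is independent of all other slots. Distinct simple collisions have disjoint slots, and $\sum_yQ_y\Lambda(y,z)=1$. Hence $\mathrm E[F_{\sigma,\tau}\mid\sigma]=1$.

The posterior probability of $\tau$ is $\mathcal L_\tau/(\Omega\bar{\mathcal L})$. Lemmas 5(iii) and 6 give
$$\mathrm P(\sigma,\tau\text{ typical},\ |T|=h)\le n^{(c-1)h-(c-1)_+N+o(N)}.$$
Summing over $h$ proves both claims. ∎

### D. The Two Phases

Let $c<1$. Since $T_1\subseteq T$, we have $\mathrm E\operatorname{ov}(\sigma,\tau)\to0$. Given an estimator $\hat\sigma$, let $S_\sigma$ be the set on which it agrees with $\sigma$ under an optimal permutation. Given $Y$ and $\hat\sigma$, the sets $S_\sigma$ and $S_\tau$ are independent and identically distributed. By Cauchy–Schwarz,
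$$\big(\mathrm E\operatorname{ov}(\sigma,\hat\sigma)\big)^2\le \mathrm E\,\frac{|S_\sigma\cap S_\tau|}{|\mathcal X|}\le\mathrm E\operatorname{ov}(\sigma,\tau)\to0 .$$

Let $c>1$. By Lemmas 6 and 7, w.h.p. $\tau$ lies in a family of $n^{o(N)}$ regular labelings that depends only on $\sigma$. Suppose both labelings are typical and $\operatorname{ov}(\sigma,\tau)\le1-\varepsilon$ for a fixed $\varepsilon>0$. Constants below may depend on $\varepsilon$.

Call the intersection of a $\sigma$-class and a $\tau$-class an *atom*. Atoms larger than $2\mu/3$ define a partial bijection between labels, so at least $\varepsilon|\mathcal X|$ copies lie in smaller atoms. Thus $\Omega(N\mu)$ pairs of copies agree under $\tau$ and differ under $\sigma$. Some set $S$ separates half of these pairs, as a random union of $\sigma$-classes does on average.

By Lemma 5(ii), the simple $\tau$-collisions joining $S$ to its complement have score $\Omega(N\log n)$. Removing the twisted ones costs at most $O(NL)=o(N\log n)$. So the score is $\Omega(N\log n)$ already on those that are not $\sigma$-collisions.

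For fixed $\sigma,\tau,S$, each of these collisions uses two distinct true label pairs, and shares a true pair with $O(1)$ others. As in the marking argument of [1], split them into $O(1)$ subfamilies within which all slots are independent. In each subfamily, the product of $\Lambda$ has mean one. By Markov's inequality, a total score of $\Omega(N\log n)$ has probability $n^{-\Omega(N)}$. There are only $n^{o(N)}2^{|\mathcal X|}$ choices of $(\tau,S)$, so $\operatorname{ov}(\sigma,\tau)>1-\varepsilon$ w.h.p. ∎

## V. Proof of Theorem 3

Here $\lambda\sim c\lambda_*=\Theta(\log n)$ and $\log N=\log\frac1{pt^2}+o(\log n)$. For $c>1$, we first show that $\sigma$ and $\tau$ agree on all copies with many matches. Mismatches then decide the remaining copies. For $c<1$, we find many ways to relabel a single copy at almost no cost in likelihood.

### A. Weak Copies

Let $c>1$. For a given labeling, let $a(x)$ count the matches containing $x$, and let $b(x,v)$ count the mismatching contacts of $(x,v)$. Put $\gamma=\eta\lambda$, where the constant $\eta\le1/40$ is chosen below. A copy is *weak* if $a(x)<4\gamma$.

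*Lemma 8:* For small enough $\eta$, there is a constant $r$ such that w.h.p. the following hold for $\sigma$.

(i) For every $(x,v)$, at most $r$ active contacts have a weak witness.

(ii) Let $S$ be a subset of a class $C$, with $|S|\le2\mu/3$ and $a\ge\gamma$ on $S$. Then at least $\gamma|S|/2$ matches join $S$ to $C\setminus S$.

(iii) If $a(x)<\gamma$, then $b(x,v)>b(x,\sigma(x))+r$ for every $v\ne\sigma(x)$.

*Proof:* Parts (i) and (ii) are proved in Appendix III. For (iii), condition on $u\in V_j$ and let $x$ be the corresponding copy. Let $\mathcal F$ record which networks contain $u$, their node sets, and all observations on pairs containing $u$. Up to probability $n^{-\omega(1)}$, the size of $V_j$, the degree of $x$ and the size of its class are as in Lemma 4(a).

Fix $v\ne u$, and use only the networks that contain $v$ but not $u$. Their number is $(1+o(1))\mu$, up to probability $n^{-\omega(1)}$. Given them, each $w\in V_j\setminus\{u,v\}$ independently produces a mismatch. The probability is at least $(1-o(1))\kappa$ if $w$ is a neighbor of $x$, and at least $(1-o(1))\kappa ps$ otherwise. These bounds sum to $(2-o(1))\lambda/s$, so for $0<z\le1$,
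$$\mathrm E[z^{b(x,v)}\mid\mathcal F]\le\exp\Big(-\frac{2\lambda}{s}(1-z)+o(\lambda)\Big).\tag{2}$$

Given the networks containing $u$, the nodes $w$ also contribute independently to $a(x)$ and $b(x,u)$. Each gives a single match with probability $(1+o(1))\lambda/n$, and a single mismatch with probability $(2+o(1))\lambda(1-s)/(sn)$. It gives $h\ge2$ contacts, some active, with probability at most $tp(2\kappa)^h$. For $\zeta,z\in(0,1]$ bounded away from zero and $\rho\in[0,1]$, it follows that
$$\mathrm E\big[\zeta^{a(x)}z^{-\rho b(x,u)}\big]\le\exp\Big(-\lambda(1-\zeta)+\frac{2\lambda(1-s)}{s}(z^{-\rho}-1)+o(\lambda)\Big).\tag{3}$$

Given $\mathcal F$, apply (2), Markov's inequality and a union bound over $v$. Then use $\min(1,q)\le q^\rho$ and $1_{\{a(x)<\gamma\}}\le\zeta^{a(x)-\gamma}$, and average with (3). Take $z=(1-s)^{1/(1+\rho)}$ if $s<1$, and $z=\zeta$ if $s=1$. The probability that $x$ violates (iii) is at most
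$$n^{\rho}\exp\big(-\lambda g(\rho)+3\zeta\lambda+\eta\lambda\log(1/\zeta)+o(\lambda)\big)+n^{-\omega(1)}.$$
Choose $\rho$ to attain $\lambda_*$, then $\zeta$ small, then $\eta$ small. As $c>1$, the bound is $N^{-1-\Omega(1)}$. The expected number of copies is $N$, so (iii) follows. ∎

### B. Copies with Many Matches

A copy is *moved* if its atom has size at most $2\mu/3$. Rename the labels of $\tau$ so that $\tau=\sigma$ on all unmoved copies. With superscripts indicating the labeling, put
$$W=\{x\text{ moved}:\max(a^\sigma(x),a^\tau(x))\ge\gamma\}\ \cup\ \{x:|a^\sigma(x)-a^\tau(x)|\ge\gamma\}.$$

*Lemma 9:* W.h.p., $W=\emptyset$.

*Proof:* Suppose both labelings are typical and $W\ne\emptyset$. By exchangeability, at the cost of a factor two in probability, we may assume that at least half of the copies in $W$ satisfy one of the following:

1. $a^\tau(x)\ge a^\sigma(x)+\gamma$;
2. $x$ is moved and $a^\tau(x)\ge\gamma$.

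Call a $\tau$-match *false* if it is not a $\sigma$-collision. We claim that $\Omega(\gamma|W|)$ false matches contain a copy of $W$ whose three witnesses are not $\tau$-weak.

By Lemma 8(i), excluding weak witnesses costs only $r|W|$ matches. Each copy of the first kind lies in at least $\gamma$ false matches. For the second kind, apply Lemma 8(ii) to the set of such copies in each atom. This gives, on average, at least $\gamma/2$ matches per copy $x$, each joining $x$ to some $y$ outside that set. If $y$ is not weak, then $y$ is outside the atom, and the match is false or twisted.

If the match is twisted and $y$ is moved, then $y\in W$. Lemma 4(d), applied to the intersection of $W$ with each $\tau$-class, bounds the number of these by $O(|W|)$. If it is twisted and $y$ is unmoved, then its true label pair is $\{\sigma(x),\tau(x)\}$, which leaves $O(1)$ possibilities per $x$. A match contains four copies, so the claim follows.

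We cannot yet take a union bound, because $\tau$ may differ from $\sigma$ on many more than $|W|$ copies. We remove those copies using auxiliary randomness. Let $\mathcal P$ contain each true label pair independently with probability $1/2$. Let $K$ be the set of copies that lie in at least $\gamma$ $\sigma$-matches on pairs of $\mathcal P$. All copies of $K\setminus W$ are unmoved. So the restriction $\tau'$ of $\tau$ to $K\cup W$ is determined by $\sigma$, $K$, $W$ and $\tau|_W$.

Consider a match from the claim. Its copies outside $W$ have $a^\tau\ge4\gamma$, hence $a^\sigma\ge3\gamma$. Each of them lies in $K$ with probability $1-o(1)$, by Chebyshev's inequality and Lemma 4(a). With probability $1/4$, both true pairs of the match avoid $\mathcal P$. Consequently, with probability bounded away from zero over $\mathcal P$, the following event occurs.

*Event $\mathcal E$:* There are a nonempty set $W$ and labels on it with the following properties. The partial labeling $\tau'$ given by these labels, and by $\sigma$ on $K\setminus W$, has $O(1)$ slots per label pair. It has $O(D|W|)$ collisions meeting $W$. Of these, $\Omega(\gamma|W|)$ are matches on two distinct true pairs outside $\mathcal P$.

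It remains to show that $\mathrm P(\mathcal E)\to0$. Condition on a regular $\sigma$, on $\mathcal P$, and on the observations on pairs of $\mathcal P$. This fixes $K$. Fix also $W$ and its labels. Each eligible collision is a match with probability $p^2s^2$, and shares a true pair with $O(1)$ others. So $\mathcal E$ requires $f=\Omega(\gamma|W|)$ matches on disjoint true pairs. By Lemma 10, this has probability at most
$$\Big(\frac{O(D|W|p^2)}{f}\Big)^f=O(p)^f=n^{-\omega(|W|)}.$$
There are at most $(n|\mathcal X|)^{|W|}$ choices of $W$ and its labels for each size, so the union bound tends to zero. ∎

### C. Achievability

Suppose both labelings are typical and $W=\emptyset$. Then every moved copy has fewer than $\gamma$ matches under both. Let $b^\circ(x,v)$ count the mismatching contacts whose witnesses are all unmoved. This number is the same for $\sigma$ and $\tau$. By Lemma 8(i), both $b^\sigma$ and $b^\tau$ lie between $b^\circ$ and $b^\circ+r$.

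If $\sigma(x)\ne\tau(x)$, then $x$ is moved. Lemma 8(iii) for $\sigma$ gives $b^\circ(x,\tau(x))>b^\circ(x,\sigma(x))$, and for $\tau$ it gives the reverse inequality. Hence $\tau=\sigma$, which proves the case $c>1$.

### D. Converse

Let $c<1$. We compare the truth with labelings that differ from it at one copy, in the spirit of the genie-aided bounds of [17].

Let $J(a,\ell)=a-\ell+\ell\log(\ell/a)$ be the Poisson rate function, with $J(a,0)=a$. Define
$$\lambda_0=\frac{2\lambda}s,\quad \lambda_1=(1-s)\lambda_0,\quad A(\ell)=\lambda+J(\lambda_1,\ell),\quad B(\ell)=J(\lambda_0,\ell).$$
Here $\ell\in[\lambda_1,\lambda_0]$ if $s<1$, and $\ell=0$ if $s=1$. A direct calculation gives $\min_\ell(A+\rho B)=\lambda g(\rho)$, attained at $\ell=\lambda_0(1-s)^{1/(1+\rho)}$.

The function $A+\rho(B-\log n)$ is convex in $\ell$ and linear in $\rho$. By the minimax theorem and $c<1$, there are a constant $\varepsilon>0$ and a value of $\ell$ with
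$$A\le(1-\varepsilon)\log N,\qquad A+B\le(1-\varepsilon)\log N+\log n.\tag{4}$$
Rounding $\ell$ to an even integer changes $A$ and $B$ by $O(1)$.

Fix a set $U$ of $\lfloor n/\log^2n\rfloor$ nodes. Condition on the networks that contain each of them, and on all observations inside $U$. A *candidate* is a triple $(j,u,v)$ with $u\in U\cap V_j$ and $v\in U\setminus V_j$ that meets one further condition. Writing $x$ for the copy of $u$ in network $j$, no $w\in U$ may give $(x,u)$ or $(x,v)$ an active contact. The expected number of such $w$ is $O(\lambda/\log^2n)=o(1)$. So w.h.p. there are $Nn^{1-o(1)}$ candidates.

For a candidate, count the nodes $w\in V_j\setminus U$ of five kinds.

| Count | Condition on $w$ | Mean | Target |
|---|---|---|---|
| $Z_1$ | gives $(x,u)$ a match, or several contacts of which one is active | $\sim\lambda$ | $0$ |
| $Z_2$ | gives $(x,u)$ exactly one contact, a mismatch | $\sim\lambda_1$ | $\ell$ |
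| $Z_3$ | $vw$ carries exactly one slot, an edge | $\sim\lambda_0/2$ | $\ell/2$ |
| $Z_4$ | $vw$ carries exactly one slot, a non-edge, and $w$ is a neighbor of $x$ | $\sim\lambda_0/2$ | $\ell/2$ |
| $Z_5$ | gives $(x,v)$ several contacts of which one is active | $O(\kappa\lambda)$ | $0$ |

A candidate *succeeds* if all five targets are met.

The nodes $w\notin U$ are independent trials. Associate $Z_1,Z_2$ with $(j,u)$ and the other counts with $(j,v)$. For two counts associated with different pairs, the expected number of nodes contributing to both is $O(\kappa\lambda+npt^2)=o(1)$. Within one candidate, the kinds associated with the same pair are disjoint. Lemma 11 and Stirling's formula give the following estimates.

- Each candidate succeeds with probability $e^{-A-B}n^{o(1)}$.
- If two candidates share neither $(j,u)$ nor $(j,v)$, their joint success probability is $1+o(1)$ times the product of their probabilities.
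- If they share only $(j,u)$, then $Z_1,Z_2$ coincide, and this ratio is $e^An^{o(1)}$.
- If they share only $(j,v)$, then $Z_3$ coincides and the two counts $Z_4$ overlap in $O(p\lambda)=o(\log n)$ nodes on average. The ratio is $e^{B/2}n^{o(1)}$.

The number $X$ of successful candidates thus has $\mathrm EX\ge N^{\varepsilon-o(1)}$ and
$$\frac{\operatorname{Var}X}{(\mathrm EX)^2}\le o(1)+n^{o(1)}\Big(\frac{e^A}{N}+\frac{e^{B/2}}{mn}+\frac{e^{A+B}}{Nn}\Big)\to0,$$
by (4) and $n\le N\le mn$. So $X\ge n^{\varepsilon/2}$ w.h.p.

Take a successful candidate and relabel $x$ as $v$. Let $y_w$ indicate that $w$ is a neighbor of $x$. The likelihood is multiplied by $H_v/H_u$, where for $i\in\{u,v\}$,
$$H_i=\prod_{w\in V_j\setminus\{u\}}\frac{\mathrm P(y_w\mid\text{observations of }iw\text{ in other networks})}{Q_{y_w}}.$$

A single inactive contact gives the factor $1+(1+o(1))ps^2$, and several give a factor in $[1,1+2p]$. By Lemma 4(b), inactive contacts contribute $e^{(1+o(1))\lambda}$ to both products. Each product has exactly $\ell$ further nontrivial factors. In $H_u$ they equal $(1-s)/(1-ps)$. In $H_v$ they equal this number or the larger number $1/p$. Hence $H_v/H_u\ge n^{-o(1)}$.

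Different candidates give different partitions of $\mathcal X$ into $n$ classes, all with the same prior probability given the network sizes. So w.h.p. the true partition has posterior probability at most $n^{-\varepsilon/3}$. Any estimator therefore succeeds with probability at most $n^{-\varepsilon/3}+o(1)$. ∎

## VI. Conclusion

Under (1), many networks can be aligned although their pairwise intersections are extremely sparse and most of the underlying graph is never observed. We found the sharp number of networks for almost exact alignment when $p=n^{-o(1)}$, and for perfect alignment when $p=o(1)$. When both assumptions hold, the two thresholds differ by a factor of order $\log(1/p)$.

We have not determined the perfect-alignment threshold for constant $p$, nor the partial-alignment threshold for polynomially small $p$. Our estimator samples from the posterior, and we make no claim about efficient algorithms.

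## Appendix I: Concentration Lemmas

Besides the Chernoff and Bernstein inequalities, we use two facts. The first is the disjointness bound of [18].

*Lemma 10:* Consider events determined by subsets of a family of independent variables, with probabilities summing to $E$. The probability that at least $f$ of them, with pairwise disjoint subsets, occur is at most $(eE/f)^f$.

*Proof:* A union bound gives $E^{\lceil f\rceil}/\lceil f\rceil!$. ∎

*Lemma 11:* In $(1-o(1))n$ independent identical trials, let $Z_1,\dots,Z_q$ count the occurrences of $q=O(1)$ events, with means $\nu_i=O(\log n)$. Let $\Delta=o(\log n)$ be the expected number of trials in which several events occur. Let $\ell_i=O(\log n)$ be nonnegative integers, with $\nu_i=\Omega(\log n)$ whenever $\ell_i>0$. Then
$$\mathrm P(Z_i=\ell_i\text{ for all }i)=e^{O(\Delta)+o(1)}\prod_i e^{-\nu_i}\frac{\nu_i^{\ell_i}}{\ell_i!}.$$

*Proof:* Classify trials by the set of events that occur. In the target event, $O(\log n)$ trials have nonempty type. The relevant multinomial probabilities therefore agree with those of independent Poisson counts up to a factor $1+O(\log^2n/n)$.

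The term with only singleton types equals the displayed product times $e^{O(\Delta)}$. Each trial of a larger type replaces at most $q$ singleton trials, which multiplies the singleton weights by $O(1)$. Summing over the numbers of such trials gives a further factor between $1$ and $e^{O(\Delta)}$. ∎

## Appendix II: Proof of Lemma 4

(a) The quantities $k$, $kps$ and $\mu$ are polynomially large, so the Chernoff bound gives failure probability $n^{-\omega(1)}$. A label pair carries at least $h$ slots with probability at most $\kappa^h$.

(b) Fix $x$, with label $u$ in network $j$, and condition on the networks containing $u$ and $v$. The number of nodes $w$ that give a contact is binomial with mean $(1+o(1))D$. The number that give several is binomial with mean $O(\kappa D)$, and is uniformly $o(D)$ by Lemma 10. Each node gives $O(1)$ contacts, by (a).

The uniform statements follow from the Chernoff bound, since $D=\Omega(\log n)$, and $D\gg\log n$ when $p=o(1)$. The statement about $\sum_x|d(x)-D|$ follows from Markov's inequality, since the first binomial has mean absolute deviation $O(\sqrt D)$.

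(c) Condition on the networks containing $u$. Each $w\ne u$ independently creates a simple collision on $uw$ with probability $(1+o(1))\kappa^2/2$. This collision joins a uniformly random pair of copies of $u$, and is a match with probability $ps^2$. The counts within the class are therefore binomial, and $n\kappa^2=D\mu$ gives the stated means. A deviation of $\varepsilon D\mu$, or of $\varepsilon\lambda\mu$ for matches, has probability $e^{-\Omega(\varepsilon^2\lambda\mu)}$. As $\lambda\to\infty$, a union bound covers all $n2^{2\mu}$ pairs $(u,S)$.

(d) Fix a set $S$ of pairs (network, label) with distinct networks. For $(j,u),(i,w)\in S$ to be opposite, we need $w\in V_j$ and $u\in V_i$, which has probability $t^2$. By (a), each such membership event serves $O(1)$ of the collisions that occur. By Lemma 10, for $h\ge1$, the probability of $h|S|$ collisions with disjoint membership events is at most $(2e\mu t^2)^{h|S|}\le n^{-\delta h|S|}$. For a large constant $h$, a union bound covers all $(mn)^{|S|}$ sets.

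(e) Here $D=n^{o(1)}$ and $nt^2\le n^{-\delta/2}$. The overlap of two networks has mean $nt^2$. Given the networks containing $v$ and $v'$, the count in the last statement is binomial with mean $O(D\kappa+nt^2)\le n^{-\delta/3}$. Lemma 10 bounds both counts by a constant, uniformly. Finally, the expected number of slots in non-simple collisions is $O(n^2\kappa^3)=O(ND\kappa)=o(N)$. ∎

## Appendix III: Proof of Lemma 8(i) and (ii)

(i) Fix $x$, with label $u$ in network $j$, and a label $v$. W.h.p., uniformly in these choices, each copy is a witness of $O(1)$ active contacts of $(x,v)$. In the roles $x'$ and $y'$, this follows from Lemma 4(a). For a copy $y$ in network $i$, each active contact needs a node of $V_i\cap V_j$ adjacent in $G$ to $u$ or $v$. There are at most $2npt^2\le2n^{-\delta}$ such nodes on average, and Lemma 10 applies.

Fix a constant $q$. If (i) fails for a large enough $r$, there are $q$ active contacts through distinct nodes $w_1,\dots,w_q$, with distinct weak witnesses $z_1,\dots,z_q$. Ignoring weakness, and with class sizes as in Lemma 4(a), the expected number of such configurations is $O(\lambda)^q$.

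Condition on the networks containing $u,v,w_1,\dots,w_q$ and on the observations among these nodes. The other nodes are then independent trials. Each creates a match at a given $z_i$ with probability $(1+o(1))\lambda/n$. It creates matches at two given witnesses with probability $O(p\lambda/n)$ if their labels differ, and at most $pt^2$ if their labels agree. Both probabilities are $o(\lambda/n)$.

So the number of nodes that create a match at some $z_i$ is binomial with mean $(1+o(1))q\lambda$. It is below $4q\gamma\le q\lambda/10$ with probability at most $e^{-q\lambda/2}$. The union bound $mn^2\,O(\lambda)^qe^{-q\lambda/2}$ tends to zero for large $q$.

(ii) Let $\theta>0$ be a small constant. If $|S|\ge\theta\mu$, Lemma 4(c) gives at least $(1/3-o(1))\lambda|S|$ matches leaving $S$.

For smaller $S$, it suffices to show that at most $\gamma|S|/4$ matches join two copies of $S$. Condition on the networks containing the label $u$ of $C$. An internal match needs a neighbor $w$ of $u$ that lies in two of the networks of $S$. There are $O(\lambda|S|^2/\mu)$ such nodes on average, and each gives $O(1)$ matches. By Lemma 10, the failure probability is $O(|S|/\mu)^{\Omega(\gamma|S|)}$. For small $\theta$, summing over the at most $(2e\mu/|S|)^{|S|}$ sets of each size gives $n^{-\omega(1)}$. ∎
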